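# A short proof of Heisenberg-limited Hamiltonian learning with static single-qubit fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brahmachari, Zhu, Marvian and Tong showed that static single-qubit fields of precision-independent strength suffice to learn any few-qubit Hamiltonian at the Heisenberg limit. Their proof uses strong-field perturbation theory and the local inversion of a nonlinear least-squares problem. We give a short, self-contained proof that uses neither. It rests on two elementary facts. Constant-accuracy data at doubling times determine the spectrum of any Hamiltonian at the Heisenberg limit, and every Pauli coefficient is exactly a signed sum of powers of the energy levels in the applied fields. The proof works for every nonzero field strength, however weak. We also give a short proof of the accompanying lower bound, which our protocol matches for one qubit.

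---

How long must a quantum system evolve before its Hamiltonian $H$ is known to precision $\epsilon$? The best possible scaling is the Heisenberg limit $1/\epsilon$, and in general it cannot be reached without control [1, 2]. It can be reached with rapid single-qubit pulses [3] or with multi-qubit operations [2, 4]. Brahmachari, Zhu, Marvian and Tong [5] proved that, on a fixed number of qubits, static single-qubit fields are enough.

Their proof takes the field to be much stronger than $H$. Eigenvector perturbation theory and a frequency-estimation theorem then give the lowest energy gap in each field. The coefficients are recovered from these gaps by least squares. This step needs first- and second-order eigenvalue perturbation theory, Jacobian and Hessian estimates, a quantitative implicit function theorem, and a starting point supplied by another learning protocol. The later extension to lattices [6] retains the strong-field, least-squares approach, with a field that grows polylogarithmically in $1/\epsilon$. Other recent protocols [7, 8] interleave the evolution with control operations.

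Here we measure the whole spectrum instead of one gap, and the inversion becomes an exact formula. Apart from elementary linear algebra, the only tool is Hoeffding's inequality. We obtain Theorem 1 of Ref. [5], with "sufficiently strong field" improved to "any field".

**Theorem 1.** *Fix the number of qubits $n$ and any $\nu>0$. For all $0<\epsilon,\delta\le 1/2$ there is a non-adaptive protocol that, for every Hamiltonian of the form (1), returns the coefficient vector to within $\epsilon$ in $\ell^2$-norm with probability at least $1-\delta$. Moreover:*

1. *The total evolution time is $\mathcal O\big((1+\nu^{-n})\,\epsilon^{-1}\log(1/\delta)\big)$, with a constant depending only on $n$.*
2. *There are $\mathcal O(\log^2(\epsilon^{-1}\delta^{-1}))$ experiments. Each starts in a product of Pauli eigenstates and ends with a Pauli measurement of one qubit.*
3. *The only control is a static field of strength $\nu$ on each qubit, along $\pm\hat x$, $\pm\hat y$ or $\pm\hat z$.*
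4. *The guarantee holds under state preparation and measurement (SPAM) errors below a positive threshold that depends only on $n$.*

The second result of Ref. [5] says that the field cannot be dispensed with. It too has a short proof, in a slightly sharper form.

**Theorem 2.** *Let $0<\epsilon\le1/2$. Suppose a possibly adaptive protocol learns every single-qubit Hamiltonian $H=\hat n\cdot\vec\sigma$, $\|\hat n\|=1$, to precision $\epsilon$ with probability at least $1-\delta$. Suppose it uses at most $L$ evolution segments, static control Hamiltonians of norm at most $\nu$ on that qubit, and expected total evolution time at most $T$. Then*

$$L+\nu T\ \ge\ \frac{1-2\delta}{3\epsilon}.$$

For fixed $\delta<1/2$ and $L=o(1/\epsilon)$ this gives $T=\Omega(1/(\nu\epsilon))$, which implies the bound $\Omega(1/(4\nu\epsilon+3\epsilon^2))$ of Ref. [5].

We deduce Theorem 1 below from two lemmas, proved in Secs. I and II of the Supplemental Material (SM). The other two sections of the SM are not needed for it. Section III treats the classical computation, and Sec. IV proves Theorem 2.

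***The setup.*** Let $d=2^n$. The unknown Hamiltonian is

$$H=\sum_{\mathbf a\in\{0,1,2,3\}^n\setminus\{0^n\}}\lambda_{\mathbf a}\,\sigma^{\mathbf a},\qquad -1\le\lambda_{\mathbf a}\le 1, \tag{1}$$

where $\sigma^{\mathbf a}=\sigma^{a_1}\otimes\cdots\otimes\sigma^{a_n}$ is a Pauli string. For signs $\mathbf s\in\{\pm1\}^n$ and axes $\boldsymbol\beta\in\{1,2,3\}^n$, the system evolves under

$$K(\mathbf s,\boldsymbol\beta)=H+\nu\sum_{j=1}^n s_j\,\sigma_j^{\beta_j}, \tag{2}$$

where the subscript $j$ indicates the qubit. Put

$$R=2(4^n+n\nu),\qquad \eta=\frac1{10\,n\,d^3},\qquad t_\ell=\frac{2^\ell}{4R}\quad(\ell=0,1,2,\dots).$$

Let $\mathcal K$ be the set of traceless Hermitian $d\times d$ matrices of operator norm at most $R$. It contains all the operators (2).

We assume that different runs are independent, and that SPAM errors shift the mean of each $\pm1$ outcome by at most $\eta$. This holds, for example, if the trace-distance error of the input state and the operator-norm error of the measurement effects add up to at most $\eta/2$. The errors may be unknown, systematic, and different from run to run.

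***Phase estimation experiment.*** An experiment prepares one of the $6^n$ products $|\phi\rangle$ of Pauli eigenstates, evolves it under $K$ for time $t$, and measures one of the $3n$ single-qubit Pauli operators $O$. The ideal mean outcome is the *signal*

$$f_K(\phi,O,t)=\langle\phi|e^{iKt}Oe^{-iKt}|\phi\rangle .$$

Rough knowledge of the signals determines the spectrum precisely. No gap or nondegeneracy is required.

**Lemma 1.** *Let $K,K'\in\mathcal K$ and $J\ge0$. Suppose $|f_K-f_{K'}|\le5\eta$ for all $\phi$, all $O$, and all $t\in\{t_0,\dots,t_J\}$. Then the eigenvalues $E_1,\dots,E_d$ of $K$ and $E'_1,\dots,E'_d$ of $K'$, listed with multiplicity, can be ordered so that $|E_p-E'_p|\le 2/t_J$ for every $p$.*

***Learning protocol.*** The spectra in turn determine the coefficients. For one qubit, $K(s,\beta)$ has eigenvalues $\pm E_s$ with $E_s^2=\|\boldsymbol\lambda\|^2+\nu^2+2s\nu\lambda_\beta$, so $\lambda_\beta=(E_+^2-E_-^2)/(4\nu)$. An $m$-body coefficient appears in the same way in the $(m+1)$st power.

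**Lemma 2.** *Let $\mathbf a\neq0^n$ have support $S=\{j:a_j\ne0\}$ of size $m$. Set $\beta_j=a_j$ for $j\in S$ and $\beta_j=3$ otherwise. Then*

$$\lambda_{\mathbf a}=\frac{1}{(m+1)!\,\nu^m d^2}\sum_{\mathbf s\in\{\pm1\}^n}\Big(\prod_{j\in S}s_j\Big)\operatorname{tr}\big[K(\mathbf s,\boldsymbol\beta)^{m+1}\big]. \tag{3}$$

Let $J$ be the least index with $t_J\ge 2d(R/\nu)^n/\epsilon$. Let $Q=3n\cdot36^n$ be the number of settings $(\mathbf s,\boldsymbol\beta,\phi,O)$. The protocol has three steps.

1. **Measure.** For each setting and each $0\le\ell\le J$, run the experiment at time $t_\ell$ a total of $N_\ell=\lceil 2\eta^{-2}\ln(2^{J-\ell+2}Q/\delta)\rceil$ times, and record the average outcome.
2. **Fit.** For each field $(\mathbf s,\boldsymbol\beta)$, take any $\hat K(\mathbf s,\boldsymbol\beta)\in\mathcal K$ whose signals are all within $3\eta$ of the averages recorded in that field. If there is none, take $0$.
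3. **Evaluate.** Define $\hat\lambda_{\mathbf a}$ by (3), with $\hat K$ in place of $K$.

The matrix $\hat K$ need not be $\mathcal O(\epsilon)$-close to $K$, since its eigenvectors may be inaccurate. This does no harm, because (3) involves only eigenvalues.

***Error and time analysis.*** We now prove Theorem 1. By Hoeffding's inequality [9], an average of $N$ independent $\pm1$ variables differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$. For $N=N_\ell$ this is at most $2^{\ell-J-1}\delta/Q$, and the sum over all settings and times is less than $\delta$. Adding the SPAM bias, we find that with probability at least $1-\delta$,

$$\text{every recorded average is within }2\eta\text{ of the true signal.} \tag{4}$$

Assume (4). In each field a fit exists, because the true $K$ is one. The signals of any fit $\hat K$ are within $5\eta$ of those of $K$, so Lemma 1 applies. Since $x\mapsto x^{m+1}$ has Lipschitz constant $(m+1)R^m$ on $[-R,R]$,

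$$\big|\operatorname{tr}\hat K^{m+1}-\operatorname{tr}K^{m+1}\big|\le d\,(m+1)R^m\,\frac2{t_J}.$$

The sum in (3) has $d$ terms, there are fewer than $d^2$ coefficients, and $R\ge\nu$. Hence

$$|\hat\lambda_{\mathbf a}-\lambda_{\mathbf a}|\le\frac{2(R/\nu)^m}{m!\,t_J},\qquad\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|\le\frac{2d(R/\nu)^n}{t_J}\le\epsilon .$$

It remains to count resources. By minimality, $t_J<4d(R/\nu)^n/\epsilon=\mathcal O((1+\nu^{-n})/\epsilon)$. The total evolution time is therefore

$$Q\sum_{\ell=0}^JN_\ell t_\ell=\mathcal O\Big(t_J\sum_{r\ge0}2^{-r}\big(r+\log\tfrac1\delta\big)\Big)=\mathcal O\Big(\frac{1+\nu^{-n}}{\epsilon}\log\frac1\delta\Big).$$

The number of experiments is $Q\sum_\ell N_\ell=\mathcal O(J^2+J\log(1/\delta))$, where $J=\mathcal O(\log(1/\epsilon)+|\log\nu|)$. All experiments are fixed in advance and use only the fields (2), and SPAM errors were included in (4). This proves Theorem 1. ∎

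Reference [5] halves the field on one qubit $k$ to lift a degeneracy. Those fields work here as well: the right side of (3) is multiplied by $2$ when $k\in S$, and it suffices to double $t_J$.

***Discussions.*** For one qubit, fixed $\delta<1/2$ and $\epsilon\le\nu\le1$, the protocol uses time $\mathcal O(1/(\nu\epsilon))$ and $\mathcal O(\log^2(1/\epsilon))$ segments. So the trade-off between time and field strength in Theorem 2 is tight in this range. We do not know whether the factor $\nu^{-n}$ is necessary for $n\ge2$.

We have kept the proof short at the expense of its constants. In particular, our SPAM threshold decreases exponentially with $n$, whereas the strong-field experiments of Ref. [5] tolerate a bias independent of $n$. Like the original theorem, ours concerns fixed $n$. For scalable learning on lattices see Ref. [6].

The ingredients have precedents. The type of experiment, and the use of all sign patterns of Pauli fields, come from Ref. [5]. The doubling times, the repetition schedule and the induction in Lemma 1 are those of robust phase estimation [10, 11]. That repetition amplifies eigenvalues, so that one should find enough evolutions whose eigenvalues determine the model, is the principle of long-sequence gate set tomography [12]. Doubling has also been combined with adaptivity to learn a unitary [4] or several eigenphases [13]. Comparing two spectra through the matrix of eigenvector overlaps goes back to Hoffman and Wielandt [14].

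Lemma 2 is an application of the classical polarization identity. Sums of low powers of energy levels have long been used to extract spin-Hamiltonian parameters in magnetic resonance, under the name of the energy moment method; see, e.g., Ref. [15]. Hamiltonians have also been reconstructed from spectral shifts caused by local fields [16] and from moments of the dynamical structure factor [17]. To our knowledge, what is new here is the formula (3) for coefficients of arbitrary weight and its combination with Lemma 1, which together remove the need for a strong field.

---

# Supplemental Material

## Notations

The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the $\ell^2$-norm of a vector. We use two standard identities for a $d\times d$ matrix $A$, in which $P$ runs over all $d^2$ Pauli strings:

$$A=\sum_P\frac{\operatorname{tr}(PA)}d\,P,\qquad\frac1{d^2}\sum_PPAP=\frac{\operatorname{tr}A}d\,I.$$

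## I. The phase estimation experiment

*Proof of Lemma 1.*

**The evolutions are close up to a scalar.** Fix $t\in\{t_0,\dots,t_J\}$, and put $U=e^{-iKt}$, $U'=e^{-iK't}$ and $W=UU'^\dagger$. For a single-qubit Pauli operator $O$, let $B=U^\dagger OU-U'^\dagger OU'$. By hypothesis, $|\langle\phi|B|\phi\rangle|\le5\eta$ for all $\phi$. Each Pauli string $P$ has an orthonormal eigenbasis among the states $\phi$, so $|\operatorname{tr}(PB)|/d\le5\eta$. Hence

$$\|[O,W]\|=\|UBU'^\dagger\|=\|B\|\le5\eta d^2 .$$

Each $P$ is a product of at most $n$ such operators $O$, so $\|W-PWP\|=\|[P,W]\|\le5\eta nd^2=1/(2d)$. Averaging over $P$ gives, with $c=\operatorname{tr}W/d$,

$$\|U-cU'\|=\|W-cI\|\le\frac1{2d}. \tag{S1}$$

**The eigenvectors can be paired.** Choose orthonormal eigenbases $\psi_p$ of $K$ and $\psi'_q$ of $K'$. The matrix of overlaps $\langle\psi_p|\psi'_q\rangle$ is unitary. Replace by zero each entry of modulus less than $1/d$. This changes the matrix by less than $1$ in Frobenius norm, hence in operator norm, so it remains invertible. Some term in the permutation expansion of its determinant is therefore nonzero. After reordering the $\psi'_q$,

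$$|\langle\psi_p|\psi'_p\rangle|\ge1/d\quad\text{for all }p. \tag{S2}$$

This pairing does not depend on $t$. Let $\Delta_p=E_p-E'_p$ be the difference of the paired eigenvalues.

**Paired eigenvalues are close.** We have

$$\langle\psi_p|(U-cU')|\psi'_p\rangle=e^{-iE'_pt}\,\big(e^{-i\Delta_pt}-c\big)\,\langle\psi_p|\psi'_p\rangle .$$

By (S1) and (S2), $|e^{-i\Delta_pt}-c|\le1/2$ for every $p$. Fix $p,q$ and let $\theta=\Delta_p-\Delta_q$. The triangle inequality gives $|e^{i\theta t}-1|\le1$. Thus $\theta t_\ell$ lies within $\pi/3$ of a multiple of $2\pi$ for every $\ell\le J$.

At the first time, $|\theta|t_0\le4Rt_0=1<\pi/3$. If $|\theta|t_\ell\le\pi/3$ and $\ell<J$, then $|\theta|t_{\ell+1}\le2\pi/3$. The multiple of $2\pi$ near $\theta t_{\ell+1}$ must then be zero, so $|\theta|t_{\ell+1}\le\pi/3$. By induction,

$$|\Delta_p-\Delta_q|\le\frac{\pi}{3t_J}\le\frac2{t_J}.$$

Both matrices are traceless, so $\sum_q\Delta_q=0$. Averaging over $q$ gives $|\Delta_p|\le2/t_J$. ∎

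## II. Recovering the coefficients

*Proof of Lemma 2.* Expand $K(\mathbf s,\boldsymbol\beta)^{m+1}$ into words of length $m+1$ in the letter $H$ and the $n$ field letters $\nu s_j\sigma_j^{\beta_j}$. Multiply by $\prod_{j\in S}s_j$ and sum over $\mathbf s$. A word cancels unless field letter $j$ occurs an odd number of times for each $j\in S$ and an even number of times for each $j\notin S$.

One occurrence of each $j\in S$ already fills $m$ positions. Further field letters must come in pairs, so the one remaining position holds $H$. The surviving words are thus the $(m+1)!$ orderings of $H$ and the field letters $j\in S$.

The field letters commute and the trace is cyclic. So for each of the $d$ values of $\mathbf s$, each surviving word contributes $\nu^m\operatorname{tr}(H\sigma^{\mathbf a})=\nu^md\,\lambda_{\mathbf a}$. The sum in (3) therefore equals $(m+1)!\,\nu^md^2\lambda_{\mathbf a}$. ∎

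## III. Computing the fit

Theorem 1 makes no claim about classical computation. For fixed $n$ and $\nu$, however, its cost is polylogarithmic in $1/\epsilon$, and no initial guess is needed.

**Proposition S1.** *If (4) holds, a fit for each field can be found with $\mathcal O(J^2)$ evaluations of signals. The constant depends only on $n$.*

*Proof.* Fix a finite $(\eta/8)$-net $\mathcal V$ of the $d\times d$ unitaries in operator norm. Start from $x^{(-1)}=0\in\mathbb R^d$. At stage $\ell=0,\dots,J$, let $h=\eta/(4t_\ell)$. Try all matrices $V\operatorname{diag}(x)V^\dagger\in\mathcal K$ with

$$V\in\mathcal V,\qquad x\in h\mathbb Z^d,\qquad\|x-x^{(\ell-1)}\|_\infty\le5/t_\ell .$$

Keep one whose signals are within $3\eta$ of the data at times $t_0,\dots,t_\ell$, and call its eigenvalue vector $x^{(\ell)}$. There are at most $|\mathcal V|(40/\eta+1)^d$ candidates per stage, which gives the stated cost.

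We show that some candidate always passes. The true eigenvalue vector $E$ can be ordered so that $\|E-x^{(\ell-1)}\|_\infty\le4/t_\ell$. This is clear for $\ell=0$, and otherwise follows from Lemma 1 applied to the previous stage.

Round the partial sums of $E$ down to multiples of $h$ and take successive differences. This gives $x\in h\mathbb Z^d$ with zero sum and $\|x-E\|_\infty\le h$. In particular $\|x\|_\infty\le R/2+\eta R\le R$ and $\|x-x^{(\ell-1)}\|_\infty\le5/t_\ell$.

Write $K=V_0\operatorname{diag}(E)V_0^\dagger$ and pick $V\in\mathcal V$ within $\eta/8$ of $V_0$. For $t\le t_\ell$, the evolutions generated by $K$ and by the candidate $V\operatorname{diag}(x)V^\dagger$ differ by at most $\eta/4+ht\le\eta/2$. Their signals differ by at most $\eta$, so by (4) this candidate passes. ∎

## IV. The total evolution time lower bound

In each segment the qubit evolves for a time $t\ge0$ under $H-\nu C$, where $C$ is a single-qubit Hermitian operator with $\|C\|\le1$. Outside the segments, the protocol may apply arbitrary $H$-independent operations and measurements to the qubit and any ancillas. Both $t$ and $C$ may depend on earlier outcomes. Adding segments of length zero, we may assume there are exactly $L$.

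As in Refs. [1, 5], we compare two nearby directions. We remove the rotation between them by a change of frame, an idea used for discrete control in Ref. [2], and then apply a hybrid argument [18].

*Proof of Theorem 2.* Let $\theta=3\epsilon$, $V=e^{-i\theta\sigma^y/2}$, $H=\sigma^z$ and $H'=VHV^\dagger$. Since $\|V-I\|\le\theta/2$, conjugation by $V$ or $V^\dagger$ moves any matrix $A$ by at most $\theta\|A\|$. Now

$$e^{-it(H'-\nu C)}=V\,e^{-it(H-\nu V^\dagger CV)}\,V^\dagger .$$

Together with the inequality $\|e^{-itA}-e^{-itB}\|\le t\|A-B\|$ for Hermitian $A,B$, this gives

$$\big\|e^{-it(H'-\nu C)}-e^{-it(H-\nu C)}\big\|\le\theta(1+\nu t). \tag{S3}$$

Let $\mu_r$ be the output distribution when the first $r$ segments use $H$ and the rest use $H'$. The processes defining $\mu_{r-1}$ and $\mu_r$ differ only in segment $r$, and both use $H$ before it. Condition on the classical record before that segment, which fixes its control and its duration $\tau_r$. By (S3), the two states after the segment have trace distance at most $\theta(1+\nu\tau_r)$, and later processing cannot increase this distance. Averaging over the record and summing over $r$ bounds the total variation distance:

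$$\mathrm{TV}(\mu_0,\mu_L)\le\sum_{r=1}^L\theta\big(1+\nu\,\mathbb E_H[\tau_r]\big)\le\theta(L+\nu T).$$

The coefficient vectors of $H$ and $H'$ are at distance $2\sin(3\epsilon/2)$, which exceeds $2\epsilon$ for $0<\epsilon\le1/2$. So the output lies within $\epsilon$ of $\hat z$ with probability at least $1-\delta$ under $H$, and at most $\delta$ under $H'$. Hence $1-2\delta\le3\epsilon(L+\nu T)$. ∎
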